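# THE DIMENSION-FREE EXPECTED RATE OF ADAM UNDER ALL-PAIRS GENERALIZED SMOOTHNESS IS $1/\sqrt{\log T}$

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Under $p$-affine variance, bias-corrected Adam has a dimension-free $T^{-1/4}$ rate. It holds in expectation for $L$-smooth objectives, and with high probability for objectives that are $(L_0,L_1,q)$-smooth at all pairs of points. We determine how much of the second guarantee survives in expectation. Let $q\in(0,1]$, let $L_1$ and the additive noise level be positive, and let $T$ be large. The best worst-case bound on Adam's expected average gradient norm that holds in all dimensions is $\Theta(\sqrt{qL_0\Delta/\log T})$, where $\Delta$ is the initial gap. The lower bound covers every stability constant $\epsilon>0$ and every deterministic schedule of learning rates and averaging weights. We also find the critical dimension: the optimally tuned rate is logarithmic for $d\ge T^{2+4/q}$, and polynomial for $d\le T^{\alpha}$ with fixed $\alpha<2+4/q$. Finally, with the parameters of the high-probability guarantee, the worst-case expected average gradient norm is $\exp(\Theta(\sqrt T))$ in every dimension $d\ge3$.

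## 1 INTRODUCTION

Adam (Kingma & Ba, 2015) is used on models with very many parameters, whose curvature can grow with the gradient norm (Zhang et al., 2020). This has motivated convergence bounds that are free of the dimension $d$ and hold under generalized smoothness.

Anonymous (2027) obtains such bounds by treating Adam as magnitude-weighted sign descent. Under $L$-smoothness, the expected average gradient norm is $\mathcal O(T^{-1/4})$. Under the weaker condition
$$\|\nabla F(y)-\nabla F(x)\|\le(L_0+L_1\|\nabla F(x)\|^q)\|y-x\|\qquad\text{for all }x,y,\tag{1}$$
the same rate holds with probability $1-\rho$. The learning rate there depends on $\rho$, and that paper points out that its bound therefore cannot be integrated.

An expectation bound nevertheless looks plausible. Because (1) holds at all pairs, it forces the gradient to grow at most linearly, as $L$-smoothness does. This excludes the rapidly growing objectives allowed by the usual local condition. Moreover, under (1) and bounded variance, normalized momentum does attain a dimension-free $T^{-1/4}$ rate in expectation (Liu & Zhou, 2025).

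We show that Adam does not, and we find its exact rate. The following results assume $q\in(0,1]$, $L_1>0$, positive additive noise and large $T$. Table 1 compares them with earlier work.

- **The exact dimension-free rate.** Optimally tuned Adam has worst-case expected average gradient norm $\Theta(\sqrt{qL_0\Delta/\log T})$, with absolute constants. Reaching a small accuracy $\eta$ in all dimensions thus takes $\exp(\Theta(qL_0\Delta/\eta^2))$ iterations. The lower bound uses only bounded variance and allows arbitrary deterministic schedules. Standard bias-corrected Adam attains the upper bound.

- **The critical dimension.** The lower bound holds once $d\ge T^{2+4/q}$, even if the tuning depends on $d$. The exponent is sharp: for any smaller exponent, a tuning with $\beta_1=\beta_2$ converges polynomially.

- **Exponential growth in three dimensions.** Take $1-\beta_1=T^{-1/2}$, $\gamma\propto T^{-1/2}$, and fixed $\beta_2$ and $\epsilon$, as in the high-probability theorem. The worst-case expectation is then $\exp(\Theta(\sqrt T))$. The example has three variables and additive noise, and it starts at a global minimizer.

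**Table 1:** Bounds on the average gradient norm. A dagger marks bounds on its squared version. "Local" means that (1) is imposed only on nearby points.

| Reference | Method | Smoothness | Noise | Guarantee | Rate |
|---|---|---|---|---|---|
| Wang et al. (2024) | Adam, scalar denominator | local, $q=1$ | affine | expectation | $\mathcal O(T^{-1/4})$ |
| Liu & Zhou (2025) | normalized momentum | local, $q=1$ | bounded var. | expectation | $\mathcal O(T^{-1/4})$ |
| Jin et al. (2026) | Adam, $\beta_2=1-1/T$ | local, $q<1$ | polynomial growth | expectation† | $\tilde{\mathcal O}(d/\sqrt T+d^2/T)$ |
| Jin et al. (2026) | Adam, $\beta_2=1-1/T$ | local, $1\le q<2$ | cubic growth | expectation† | $\Omega(T^{-1/3})$ |
| Anonymous (2027) | Adam | all pairs | $p$-affine | high prob. | $\mathcal O(T^{-1/4})$ |
| Corollary 4.4 | best-tuned Adam, $d\ge T^{2+4/q}$ | all pairs | $p$-affine | expectation | $\Theta(1/\sqrt{\log T})$ |
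| Theorem 5.1 | Adam with (8), $d\ge3$ | all pairs | $p$-affine | expectation | $\exp(\Theta(\sqrt T))$ |

## 2 RELATED WORK

**Adam under Generalized Smoothness.** Li et al. (2023) prove high-probability bounds without explicit $d$ for bounded or sub-Gaussian noise. Anonymous (2027) needs only second moments, under (1). Zhang et al. (2024) treat coordinate-wise smoothness and noise conditions. Jin et al. (2026) obtain a dimension-dependent expectation bound for $q<1$.

Wang et al. (2024) prove a dimension-free expectation bound for Adam with a scalar denominator. They leave open whether the dimension can be removed for coordinate-wise denominators. Our hard instances satisfy their assumptions, so the answer is negative for bias-corrected Adam with any $\epsilon>0$.

**Lower Bounds in Expectation.** The closest results are the following two. Wang et al. (2024) show that SGD with momentum can fail to converge in expectation under local $(L_0,L_1)$-smoothness. Jin et al. (2026) prove an $\Omega(T^{-1/3})$ bound on Adam's expected squared gradient. Their bound takes $q\ge1$, fixed $\beta_1$, $\beta_2=1-1/T$, and a second moment that grows like $\|\nabla F\|^3$. Our lower bound decays only logarithmically, holds for every $q\in(0,1]$ with bounded variance, covers all deterministic schedules, and is attained. Crawshaw & Liu (2025) prove polynomial lower bounds for AdaGrad variants under relaxed smoothness.

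**Proof Techniques.** That rare excursions can destroy the moments of an explicit scheme goes back to Hutzenthaler et al. (2011). Fitting an objective to a prescribed trajectory is a standard device (Drori & Shamir, 2020). Our noiseless instance simplifies the chain of Carmon et al. (2020). The upper bound splits the momentum error into noise and drift, following Cutkosky & Mehta (2020) and Anonymous (2027). Like Jin et al. (2026), it pairs an exit probability with a growth bound. The new ingredients are an objective satisfying (1) on which Adam climbs, a dichotomy valid for every schedule, and an exit estimate with the sharp power of $T$.

## 3 PRELIMINARY

### 3.1 NOTATION

We write $\|\cdot\|$ for the Euclidean or operator norm, and $u_+=\max\{u,0\}$. Squares, roots and quotients of vectors act coordinate-wise. The objective is $F(x)=\mathbb E f(x;\xi)$, and $g_t=\nabla f(x_t;\xi_t)$ with i.i.d. samples $\xi_t$. We put $\nabla_t=\nabla F(x_t)$ and $\zeta_t=g_t-\nabla_t$. Conditioning on $\xi_1,\dots,\xi_{t-1}$ is denoted by $\mathbb E_{t-1}$.

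### 3.2 DETAILS OF ADAM

**Algorithm 1 (Adam with a schedule).** Start at $x_1=0$. For $t=1,\dots,T$, set
$$\hat m_t=\sum_{k\le t}a_{t,k}g_k,\qquad \hat v_t=\sum_{k\le t}b_{t,k}g_k^2,\qquad x_{t+1}=x_t-\gamma_t\frac{\hat m_t}{\sqrt{\hat v_t}+\epsilon}.$$

A *tuning* consists of $\epsilon>0$, learning rates $\gamma_t>0$, and probability vectors $(a_{t,k})_{k\le t}$ and $(b_{t,k})_{k\le t}$. These are deterministic. They may depend on $T$, $d$ and the constants in Section 3.3.

A *constant tuning* is standard bias-corrected Adam:
$$\gamma_t=\gamma,\qquad a_{t,k}=\frac{(1-\beta_1)\beta_1^{t-k}}{1-\beta_1^t},\qquad b_{t,k}=\frac{(1-\beta_2)\beta_2^{t-k}}{1-\beta_2^t}.$$

### 3.3 ASSUMPTIONS AND CONDITIONS

Fix *problem constants* $\Delta,L_0,L_1,\sigma_0>0$, $\sigma_1\ge0$, $p\in[0,2]$ and $q\in(0,1]$.

**Assumption A [Bounded Gap].** $F(0)-F^*\le\Delta$, where $F^*=\inf F$.

**Assumption B [All-Pairs $(L_0,L_1,q)$-Smoothness].** $F$ is differentiable and satisfies (1).

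**Assumption C [$p$-Affine Variance].** For every $x$, we have $\mathbb E\nabla f(x;\xi)=\nabla F(x)$ and
$$\mathbb E\|\nabla f(x;\xi)-\nabla F(x)\|^2\le\sigma_0^2+\sigma_1^2\|\nabla F(x)\|^p.$$

These are Assumptions A, B.3 and C.3 of Anonymous (2027). The *risk* of a tuning $\mathcal A$ and the optimal risk are
$$\mathcal R_{T,d}(\mathcal A)=\sup\ \frac1T\sum_{t=1}^T\mathbb E\|\nabla F(x_t)\|,\qquad \mathcal R^*_{T,d}=\inf_{\mathcal A}\mathcal R_{T,d}(\mathcal A).\tag{2}$$
The supremum is over all problems on $\mathbb R^d$ satisfying A–C.

## 4 MAIN RESULTS: THE EXACT RATE AND THE CRITICAL DIMENSION

We begin with the construction behind the lower bound. It gives an objective whose negative gradient points away from the minimizers at prescribed points. The points need not be separated, which lets us handle arbitrary schedules.

**Lemma 4.1 (Outward gradients).** *There is an absolute constant $L_*\ge22$ with the following property. For every $L_1>0$ and $q\in(0,1]$ there is $K\ge1$ such that, whenever*
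$$0<\rho_1\le\dots\le\rho_m\qquad\text{and}\qquad\rho_i^q\ge Ki\ \text{ for all }i,$$
*some $U:\mathbb R^2\to[0,\infty)$ satisfies (1) with $L_0=L_*$ and*
$$U(r,r)=0,\quad\nabla U(r,r)=0\quad(r\le0),\qquad\nabla U(\rho_i,\rho_i)=-(\rho_i,\rho_i).\tag{3}$$

The proof is in Appendix B.

**Theorem 4.2 (Lower bound for every tuning).** *There are an absolute constant $c_*>0$ and a threshold $T_0$, depending only on the problem constants, such that for $T\ge T_0$ and $d\ge T^{2+4/q}$,*
$$\mathcal R^*_{T,d}\ge c_*\sqrt{\frac{qL_0\Delta}{\log T}}.\tag{4}$$
*The hard instances have noise variance at most $\sigma_0^2$.*

The proof is in Appendix C. The next theorem bounds the risk of standard Adam in terms of its total step length $\tau=\gamma T/\epsilon$.

**Theorem 4.3 (Upper bound).** *There are $C,D,\tau_0>0$, depending only on the problem constants, such that the following holds. Let $\tau_0\le\tau\le T^{1/18}$, $\epsilon>0$ and $\beta_2\in[0,1)$. Let $\mathcal A$ be the constant tuning with*
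$$\gamma=\epsilon\tau/T,\qquad1-\beta_1=\tau^{-6},$$
*and put $\pi=\tau^{5+18/q}\,T^{-1-2/q}$. Then, for every $d$,*
$$\mathcal R_{T,d}(\mathcal A)\le\sqrt{\frac{2\Delta(1+D/\epsilon)}{\tau}}+Ce^{2L_0\tau}\sqrt\pi.\tag{5}$$
*If $\beta_2=\beta_1$, the last term may be replaced by $C(1+\epsilon\tau\sqrt d)\,\pi$.*

**Corollary 4.4 (Exact rate and critical dimension).** *For all sufficiently large $T$, the following hold.*

1. *One constant tuning has risk at most $3\sqrt{qL_0\Delta/\log T}$ in every dimension. Hence*
$$c_*\sqrt{\frac{qL_0\Delta}{\log T}}\le\mathcal R^*_{T,d}\le3\sqrt{\frac{qL_0\Delta}{\log T}}\qquad\text{for }d\ge T^{2+4/q}.\tag{6}$$

2. *With $C$ depending only on the problem constants,*
$$\mathcal R^*_{T,d}\le C\left(\frac{d}{T^{2+4/q}}\right)^{q/216}\qquad\text{for }d\le T^{2+4/q}.\tag{7}$$

Both results are proved in Appendix D. In (6), the constants $L_1,\sigma_0,\sigma_1,p$ affect only how large $T$ must be. At $q=0$ the objective is smooth and the rate is $T^{-1/4}$, so any positive $q$ changes the answer.

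**Where the two scales come from.** On a vector whose entries have equal magnitude, Adam acts like momentum SGD until the gradient norm reaches about $\epsilon\sqrt d$. To make progress it needs steps $\gamma/\epsilon\gtrsim1/T$. Once the gradient exceeds about $T^{1/q}$, condition (1) lets it reverse between consecutive iterates.

A noise spike can reach that region with probability about $T^{-1-2/q}$. Lemma 4.1 then makes the gradient grow like $e^{cL_0\tau}$, up to $\epsilon\sqrt d$. The growth outweighs the small probability when $L_0\tau\gtrsim q^{-1}\log T$ and $\sqrt d\gtrsim T^{1+2/q}$. For smaller $\tau$, a noiseless instance keeps the gradient of order at least $\sqrt{\Delta/\tau}$.

**Parameter scope.** As (2) indicates, the hard instance may depend on the horizon and the tuning. The lower bound concerns the expected average, and it is consistent with high-probability and best-iterate guarantees. A logarithmic lower bound persists under any fixed finite noise moment, in a larger polynomial dimension (Remark C.1). The exponent $q/216$ in (7) is not optimized.

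## 5 EXPONENTIAL GROWTH IN FIXED DIMENSION

Theorem 4.2 needs a large dimension because it must defeat every tuning. Three variables suffice against the tuning that gives the high-probability guarantee.

**Theorem 5.1.** *Fix $C_2>0$, $\epsilon>0$ and $\beta_2\in[0,1)$. Let $\mathcal A_T$ be the constant tuning with*
$$1-\beta_1=T^{-1/2},\qquad\gamma=C_2T^{-1/2}.\tag{8}$$
*There are $c,C,T_0>0$, depending on these choices and the problem constants, such that*
$$e^{c\sqrt T}\le\mathcal R_{T,d}(\mathcal A_T)\le e^{C\sqrt T}\qquad\text{for all }T\ge T_0,\ d\ge3.$$
*The lower bound holds with additive, symmetric, i.i.d. noise and with $x_1$ a global minimizer.*

**Interpretation.** For each fixed confidence level, Corollary 4.4 of Anonymous (2027) uses (8) with some $C_2$. That corollary therefore has no expectation version, however small $C_2$ is.

The example exploits the freedom to choose $\beta_2$ independently of $\beta_1$. A coordinate that receives zero gradient for $\sqrt T$ steps forgets its second moment but retains a constant fraction of its momentum. Pushing three coordinates in turn keeps one of them effectively unnormalized at all times. See Appendix E.

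## 6 CONCLUSION

Under all-pairs generalized smoothness with $q\in(0,1]$, Adam's dimension-free rate is $T^{-1/4}$ at fixed confidence but $\Theta(1/\sqrt{\log T})$ in expectation. No deterministic schedule avoids this, and the logarithmic regime begins at dimension $T^{2+4/q+o(1)}$. Normalized momentum attains $T^{-1/4}$ on the same hard instances, so the loss comes from the algorithm. The exact polynomial rate below the critical dimension remains open.

# APPENDIX

## A TWO LEMMAS ON ALL-PAIRS SMOOTHNESS

**Lemma A.1 (Linear growth).** *Under Assumptions A and B, put $\eta_0=(L_0/L_1)^{1/q}$. For all $x,y$,*
$$\|\nabla F(x)\|\le\eta_0+2L_0\Big(\|x-y\|+\frac{F(y)-F^*}{\eta_0}\Big).$$

*Proof.* Following Ekeland (1974), let $\bar y$ minimize the coercive function $F+\eta_0\|\cdot-y\|$. Then $\|\nabla F(\bar y)\|\le\eta_0$ and $\eta_0\|\bar y-y\|\le F(y)-F^*$. Apply (1) at the base point $\bar y$, where its coefficient is at most $2L_0$. □

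**Lemma A.2 (A sufficient condition).** *Let $U$ have a locally Lipschitz gradient, let $\psi\ge0$ be 1-Lipschitz, and let $C_0\ge1$. Suppose that*
$$\psi/C_0\le\|\nabla U\|\le C_0\psi\ \text{ everywhere},\qquad\|\nabla^2U\|\le C_0+\theta\psi^q\ \text{ almost everywhere}.$$
*Then $U$ satisfies (1) with $L_0=3C_0$ and $L_1=2C_0\theta$.*

*Proof.* If $\|y-x\|\ge\psi(x)$, then
$$\|\nabla U(x)\|+\|\nabla U(y)\|\le C_0(2\psi(x)+\|y-x\|)\le3C_0\|y-x\|.$$
Otherwise $y$ lies in the open ball of radius $\psi(x)$ about $x$. On that ball, $\psi\le2\psi(x)\le2C_0\|\nabla U(x)\|$. Hence $\nabla U$ is Lipschitz there with constant $C_0+2C_0\theta\|\nabla U(x)\|^q$. □

We also use the following closure property. If functions of mutually orthogonal groups of variables each satisfy (1), then so does their sum, with the same constants. Indeed, each block gradient is no longer than the full gradient, and squared differences add.

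Finally, fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ near $0$, vanishes on $[1,\infty)$, and satisfies $|u\chi'(u)|\le1/20$. Such a function is obtained by interpolating slowly in $\log u$. For a vector $w$, a center $y$ and a radius $\varrho$, define the bump
$$\varphi_{w,y,\varrho}(x)=\langle w,x-y\rangle\,\chi(\|x-y\|/\varrho).$$
Differentiation gives, with an absolute constant $C$,
$$\nabla\varphi(y)=w,\qquad\big\|\nabla\varphi(x)-\chi(\|x-y\|/\varrho)\,w\big\|\le\frac{\|w\|}{20},\qquad\|\nabla^2\varphi\|\le\frac{C\|w\|}{\varrho}.\tag{9}$$

## B PROOF OF LEMMA 4.1

*Proof.* Let $J\ge1$ be chosen below, and set $K=100J/q$. For $u,X>0$, define
$$\iota(u)=\max_i\Big(1-\frac{|u^q-\rho_i^q|}{J}\Big)_+,\qquad A(X)=\int_0^Xu\,\iota(u)\,du.$$
The function $A$ vanishes near $0$. Extend it by zero to $X\le0$.

In the variable $u^q$, each tent in the definition of $\iota$ has integral $J$. If the $i$-th tent meets $(0,X^q)$, then $Ki\le\rho_i^q<X^q+J$, so $i<2X^q/K$. Since $u\,du=q^{-1}u^{2-q}\,d(u^q)$, we obtain for $X>0$
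$$0\le A(X)\le\frac{X^{2-q}}q\cdot J\cdot\frac{2X^q}K=\frac{X^2}{50}.\tag{10}$$
Also $0\le A'(X)\le X$, $A'(\rho_i)=\rho_i$, and $|A''(X)|\le1+X^q/J$ almost everywhere.

Let $\omega(u)=(1-4(u-1)^2)_+^2$. This function has a Lipschitz derivative and is supported on $[1/2,3/2]$. It satisfies $0\le\omega\le1$, $\omega(1)=1$, $\omega'(1)=0$ and $|\omega'|\le4$. Define
$$U(X,Y)=\tfrac12\phi^2-3A(X)\,\omega(Y/X),\qquad\phi=(2X-Y)_+,$$
where the second term is zero for $X\le0$.

Both $U$ and $\nabla U$ vanish at $(r,r)$ for $r\le0$. Moreover,
$$\nabla U(\rho_i,\rho_i)=(2\rho_i-3\rho_i,\,-\rho_i).$$
This proves (3).

The second term of $U$ is supported in the cone $\{X>0,\ |Y-X|\le X/2\}$, where $X/2\le\phi\le3X/2$. On this cone, (10) gives
$$U\ge\frac{X^2}8-\frac{3X^2}{50}\ge0,\qquad-\partial_YU\ge\phi-\frac{12X}{50}\ge\frac\phi2.$$
The first and second derivatives of $\omega(Y/X)$ are $\mathcal O(1/X)$ and $\mathcal O(1/X^2)$ there. Hence, with an absolute constant $C$,
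$$\phi/2\le\|\nabla U\|\le C\phi,\qquad\|\nabla^2U\|\le C+6\phi^q/J\ \text{ almost everywhere}.$$
These bounds also hold off the cone, where $U=\phi^2/2$.

Apply Lemma A.2 with $\psi=\phi/\sqrt5$, an absolute $C_0\ge8$, and $\theta=14/J$. Set $L_*=3C_0$ and $J=\max\{1,28C_0/L_1\}$. □

## C PROOF OF THEOREM 4.2

**Normalization.** Write $F(x)=\Delta\tilde F(x/s)$ with $s^2=L_*\Delta/L_0$. Adam on $F$ corresponds to Adam on $\tilde F$ with parameters $\gamma_t/s$ and $\epsilon s/\Delta$. Gradients scale by $\sqrt{L_0\Delta/L_*}$, and the rescaled $L_1$ and $\sigma_0$ remain positive. We may therefore assume $L_0=L_*$ and $\Delta=1$.

Fix a tuning, and put
$$N=\Big\lceil\frac{40\log T}q\Big\rceil,\qquad\eta=\frac1{3\sqrt N},\qquad h_t=\frac{\gamma_t}\epsilon,\qquad W_{t,k}=\sum_{j=k}^{t-1}h_ja_{j,k}.$$
We show that the risk is at least $\eta/3$ for large $T$, which proves (4).

Define the times
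$$t_0=\min\Big\{t\le T:\sum_{j<t}\gamma_j\ge(1+\epsilon)\sqrt N\Big\},\qquad t_i=\min\Big\{t\le T:\sum_{k=t_{i-1}}^{t-1}W_{t,k}\ge\frac16\Big\},$$
with $\min\emptyset=\infty$. There are two cases, according to the size of $t_N$. Coordinates not used in a construction have zero gradient and never move.

### C.1 SLOW TUNINGS: $t_N>T/2$

Let $\Psi(z)$ equal $0$ for $z\le0$, $3z^2-2z^3$ on $[0,1]$, and $1$ for $z\ge1$. Define $\Xi_0$ and $\Xi$ by
$$\Xi_0'(z)=-\min\{1,(2-z)_+\},\qquad\Xi'(z)=-\min\{1,(2-|z|)_+\},\qquad\Xi_0(0)=\Xi(-2)=0.$$
Then $-3\le\Xi\le0$. Use exact gradients of
$$F(x)=\eta^2\Big[\Xi_0(z_0)+\sum_{i=1}^N\Psi(z_{i-1})\Xi(z_i)\Big],\qquad z_0=\frac{x^{(0)}-\sqrt N}\eta,\quad z_i=\frac{x^{(i)}}\eta-1.$$

The Hessian is tridiagonal. Its diagonal entries are bounded by $19$ and its off-diagonal entries by $3/2$, so $F$ is $22$-smooth. The initial gap is at most $\eta\sqrt N+\eta^2(3/2+3N)\le1$. All partial derivatives lie in $[-6\eta,0]$, so no coordinate of the iterate ever decreases.

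We claim that $z_i<0$ at all times $t<t_i$. While $z_0\le0$, its coordinate has gradient exactly $-\eta$. It therefore moves by $\gamma_t\eta/(\epsilon+\eta)\le\gamma_t/(1+\epsilon)$ per step, which proves the claim for $i=0$.

Suppose the claim holds for $i-1$. Then coordinate $i$ has zero gradient at all times before $t_{i-1}$. For $t<t_i$, it follows that
$$x_t^{(i)}\le6\eta\sum_{k=t_{i-1}}^{t-1}W_{t,k}<\eta,$$
which is the claim for $i$.

Thus $z_N<0$ for $t\le T/2$. At each such time, the first index $i$ with $z_i\le1$ has $\partial_iF\le-\eta$. The risk is at least $\eta\lfloor T/2\rfloor/T\ge\eta/3$.

### C.2 FAST TUNINGS: $t_N\le T/2$

We show that the risk is at least a positive constant independent of $T$ and the tuning.

**Scales.** Let $n$ be the largest power of two with $2n+1\le d$. Then $n\ge d/9\ge T$. Put $\bar\epsilon=\epsilon\sqrt n$ and $H=\sum_{t<t_0}h_t$. The definition of $t_0$ gives
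$$H\ge1,\qquad\bar\epsilon H\ge\sqrt{Nn}\ge\tfrac13\sqrt N\,T^{1+2/q}\ge T^{1+2/q}.\tag{11}$$
With $K$ from Lemma 4.1, set
$$R=(KT)^{1/q}\ge T,\qquad\nu=\begin{cases}R/T&\text{if }\bar\epsilon\ge R,\\R&\text{if }\bar\epsilon<R.\end{cases}$$

The possible spike times and their sizes are
$$\mathcal S=\{s<t_0:W_{t_0,s}\ge H/(2T)\},\qquad M_s=4T\nu/W_{t_0,s}.$$
Since $\sum_{s<t_0}W_{t_0,s}=H$, the sum over $\mathcal S$ is at least $H/2$. Cauchy–Schwarz yields
$$\sum_{s\in\mathcal S}M_s^{-2}\ge\frac{H^2}{64T^3\nu^2}.\tag{12}$$
By (11) and $2+1/q\le1+2/q$, for large $T$ we also have
$$M_s\le\frac{8T^2R}H\le\frac{24K^{1/q}}{\sqrt N}\,\bar\epsilon\le\bar\epsilon.\tag{13}$$

**The trajectory after one spike.** Fix $s\in\mathcal S$ and put $\lambda_j=\frac12h_ja_{j,s}M_s$. Then $\sum_{j=s}^{t_0-1}\lambda_j=2T\nu$. Choose $t_*\in\{s,\dots,t_0\}$ to minimize $\sum_{j=s}^{t-1}(\lambda_j-\nu)$ over $t$. The minimum is at most zero, so
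$$\sum_{j=t_*}^{t-1}\lambda_j\ge(t-t_*)\nu\quad(t_*\le t\le t_0),\qquad\sum_{j=t_*}^{t_0-1}\lambda_j\ge T\nu.\tag{14}$$
In particular, $t_*<t_0$.

Define scalars $r_t$ and $G_t$ recursively, starting from $r_1=0$:
$$r_{t+1}=r_t+\frac{h_t\sum_{k\le t}a_{t,k}G_k}{1+\big(\sum_{k\le t}b_{t,k}G_k^2\big)^{1/2}/\bar\epsilon},\qquad G_t=\begin{cases}M_s&t=s,\\r_t-r_{t_*}&t>t_*,\\0&\text{otherwise.}\end{cases}\tag{15}$$
The sequence $r_t$ is nondecreasing. The denominator in (15) is at most $2$ as long as $G_1,\dots,G_t\le\bar\epsilon$.

Put $\rho_i=G_{t_*+i}$ for $1\le i\le T-t_*$. By (13) and (14), $\rho_1\ge\nu$. If $\rho_i\le\bar\epsilon$, all earlier denominators are at most $2$, and (14) gives $\rho_i\ge i\nu$. For both choices of $\nu$, therefore,
$$\rho_i\ge\max\{\nu,\min(\bar\epsilon,i\nu)\}\ge iR/T,\qquad\text{so}\qquad\rho_i^q\ge(i/T)R^q=Ki.$$
Let $U_s$ be the function that Lemma 4.1 provides for these points, and let $c_s=r_{t_*}\ge0$.

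**Growth.** We have $G_{t_0}\ge\nu\ge1$. If $G_{t_N}\le\bar\epsilon$, then for $1\le i\le N$,
$$G_{t_i}-G_{t_{i-1}}\ge\frac12\sum_{k=t_{i-1}}^{t_i-1}W_{t_i,k}G_k\ge\frac{G_{t_{i-1}}}{12}.$$
Also $(13/12)^N\ge T^{3/q}\ge T^{1+2/q}$. Whether or not $G_{t_N}\le\bar\epsilon$, we conclude that
$$G_t\ge\Gamma:=\max\{\nu,\min(\bar\epsilon,T^{1+2/q})\}\qquad\text{for all }t\ge T/2.\tag{16}$$

**The objective.** Let $u_s$ be the $s$-th row of a Hadamard matrix of order $n$, divided by $\sqrt n$. The vectors $w_s=(u_s,0)$ and $w_s'=(0,u_s)$ are orthonormal in $\mathbb R^{2n}$. Choose $\kappa\in(0,1/2]$ with $\kappa\sum_{t\le T}h_t\le1$. For $(y,z)\in\mathbb R^{2n}\times\mathbb R$, define
$$F(y,z)=\kappa\,\Xi_0(z)+\sum_{s\in\mathcal S}U_s\big(\langle w_s,y\rangle-c_s,\ \langle w_s',y\rangle-c_s\big).$$
Assumption B holds by the closure property in Appendix A. Each term of the sum is nonnegative and vanishes at $y=0$, so the initial gap is at most $3\kappa/2\le1$.

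The coordinate $z$ serves as a clock. Under the constant gradient $-\kappa$ it visits deterministic points $0=z_1<\dots<z_T\le1$.

**The noise.** For $s\in\mathcal S$, let $\varphi_s$ be a bump centered at $(0,z_s)$ whose gradient there is $(-M_s(w_s+w_s'),0)$. Take its radius smaller than half the least gap between clock values. By (9), $\|\nabla\varphi_s\|\le2M_s$. Set
$$f(\cdot\,;\xi)=F+\sum_{s\in\mathcal S}\xi^{(s)}\varphi_s.$$
Here $\xi^{(s)}$ equals each of $\pm1$ with probability $\pi_s$ and is zero otherwise, where
$$\pi_s=\frac\theta{M_s^2},\qquad\theta=\min\Big\{\frac{\sigma_0^2}8,\ \frac1{4\sum_{s\in\mathcal S}M_s^{-2}}\Big\}.$$
The oracle is unbiased. The bumps have disjoint supports, so the variance is at most $8\theta\le\sigma_0^2$.

**The risk.** Let $\mathcal E_s$ be the event that $\xi_s^{(s)}=1$ and $\xi_t^{(t)}=0$ for every other $t\in\mathcal S$. These events are disjoint. Since $\sum_s\pi_s\le1/4$, we have $\mathbb P(\mathcal E_s)\ge\pi_s/2$.

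All entries of $w_s+w_s'$ have magnitude $n^{-1/2}$, so Adam along this vector follows exactly the recursion (15). Induction using (3) shows that on $\mathcal E_s$ the iterate is $(r_t(w_s+w_s'),z_t)$ and the sampled gradient is $(-G_t(w_s+w_s'),-\kappa)$. For $t\ne s$, this is also the true gradient. By (12) and (16), the risk is at least
$$\frac\Gamma4\sum_{s\in\mathcal S}\pi_s\ge\frac14\min\Big\{\frac\Gamma4,\ \frac{\sigma_0^2}{512}\cdot\frac{H^2\Gamma}{T^3\nu^2}\Big\}.$$
We have $\Gamma\ge1$. It remains to bound the last fraction from below.

- If $\bar\epsilon\ge R$, then $T^3\nu^2=K^{2/q}T^{1+2/q}$, while $H^2\Gamma\ge T^{1+2/q}$ by (11). The fraction is at least $K^{-2/q}$.
- If $\bar\epsilon<R$, then $\Gamma\ge\nu=R$ and $H\ge T^{1+2/q}/R$. The fraction is at least $T^{4/q-1}/R^3=K^{-3/q}T^{1/q-1}\ge K^{-3/q}$.

The risk is thus at least a positive constant, which exceeds $\eta/3$ for large $T$. This proves Theorem 4.2. □

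**Remark C.1 (Higher moments).** Suppose the noise must satisfy $\mathbb E\|\zeta\|^r\le\sigma_0^r$ for a fixed $r\ge2$. Then a lower bound of order $\sqrt{qL_0\Delta/(r\log T)}$ holds for large $T$ and $d\ge T^{8(r+1)/q}$.

To see this, take $N=\lceil50r\log T/q\rceil$. Use a single spike time, with $\pi_s=\min\{1/4,\frac12(\sigma_0/(2M_s))^r\}$. For large $T$, (13) and (11) give $M_s\le T^{4/q}/H$ and $\bar\epsilon H\ge T^{4(r+1)/q}$. If $H\ge T^{4/q}$, the spike has constant probability. Otherwise the gradient reaches $\min\{\bar\epsilon,(13/12)^N\}\ge T^{4r/q}\ge M_s^r$. In both cases a fast tuning has risk bounded below by a constant.

## D PROOFS OF THEOREM 4.3 AND COROLLARY 4.4

In this section, $C$ depends only on the problem constants and may change between occurrences. Write $h=\gamma/\epsilon$ and $\delta=1-\beta_1$. The update is
$$x_{t+1}=x_t-hP_t\hat m_t,\qquad P_t=\operatorname{diag}\Big(\frac\epsilon{\epsilon+\sqrt{\hat v_t}}\Big),\qquad0\prec P_t\preceq I.$$
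Lemma A.1 and Assumption C give
$$\|\nabla F(x)\|\le C+2L_0\|x\|,\qquad\mathbb E_{t-1}\|\zeta_t\|^2\le C(1+\|\nabla_t\|)^2.\tag{17}$$

**Lemma D.1 (Moment growth).** *Under any constant tuning, the iterates have finite second moments, and for $t\le T$,*
$$(\mathbb E\|\nabla_t\|^2)^{1/2}\le C\exp\big(2L_0hT(1+C\sqrt\delta+C/\sqrt T)\big).$$

*Proof.* Write $\|\cdot\|_{L^2}$ for the root mean square norm. Put $y_t=C+2L_0\max_{k\le t}\|x_k\|_{L^2}$, with $C$ chosen so that $y_t\ge1+\max_{k\le t}\|\nabla_k\|_{L^2}$.

The $\zeta_k$ are orthogonal in $L^2$. Since $(1-\delta)^{-t}\ge1+t\delta$ for $\delta<1$, and trivially for $\delta=1$, we have $\sum_ka_{t,k}^2\le a_{t,t}\le\delta+1/t$. By (17),
$$\|\hat m_t\|_{L^2}\le y_t\big(1+C\sqrt{\delta+1/t}\big).$$
Therefore $y_{t+1}\le y_t[1+2L_0h(1+C\sqrt{\delta+1/t})]$. Multiplying these inequalities proves the lemma. □

### D.1 PROOF OF THEOREM 4.3

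Now $h=\tau/T$, $\delta=\tau^{-6}$ and $T\ge\tau^{18}$. We take $\tau_0$ large enough for each absorption below.

**Stopping.** Put
$$\ell_t=\|x_{t+1}-x_t\|,\qquad Q_t=1+\sum_{k<t}\ell_k,\qquad B=(T/\tau^9)^{1/q}\ge\tau^9.$$
Let $n=\max\{t\le T:Q_t\le B\}$ and $Q=Q_{n+1}$. The event $\{t\le n\}=\{Q_t\le B\}$ is determined before $\xi_t$ is drawn.

For $t\le n$, (17) shows that the coefficient in (1) at $x_t$ is at most $L_B=CT/\tau^9$. In particular, $hL_B\le C\tau^{-8}$.

**The noise term.** Let $\mu_0=0$ and $\mu_t=\beta_1\mu_{t-1}+\delta\zeta_t$. Choose $s_t=CQ_t$ so that $\mathbb E_{t-1}\|\zeta_t\|^2\le s_t^2$, and set $s_0=0$. Define
$$V_t=(\|\mu_t\|^2+\delta s_t^2)^{1/2},\qquad\bar V_t=(\|\mu_{t-1}\|^2+\delta s_t^2)^{1/2}.$$
Then $\sqrt\delta s_t\le\bar V_t\le V_{t-1}+\sqrt\delta(s_t-s_{t-1})$. By Jensen's inequality and $\beta_1\ge1/2$,
$$\mathbb E_{t-1}V_t\le(\beta_1^2\bar V_t^2+3\delta^2s_t^2)^{1/2}\le\beta_1\bar V_t+3\delta^{3/2}s_t.$$

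Let $X_t=V_t-\mathbb E_{t-1}V_t$. As $V_t$ is a $\delta$-Lipschitz function of $\zeta_t$, we have $\mathbb E_{t-1}X_t^2\le\delta^2s_t^2$. The preceding bounds give
$$V_t-\beta_1V_{t-1}\le\sqrt\delta(s_t-s_{t-1})+3\delta^{3/2}s_t+X_t.$$
Summing and using $\delta T\ge1$,
$$\sum_{t\le n}\|\mu_t\|\le4\sqrt\delta\,Ts_n+\delta^{-1}\Big|\sum_{t\le n}X_t\Big|.$$

The bias-corrected noise is $\sum_ka_{t,k}\zeta_k=\mu_t/(1-\beta_1^t)$. Its norm is at most $2\|\mu_t\|$ for $t\ge1/\delta$, and at most $\max_{k\le t}\|\zeta_k\|$ for all $t$. Hence
$$h\sum_{t\le n}\Big\|\sum_ka_{t,k}\zeta_k\Big\|\le C\tau^{-2}Q+Y,\qquad Y=\frac h\delta\Big(2\Big|\sum_{t\le n}X_t\Big|+\max_{k\le\min(n,1/\delta)}\|\zeta_k\|\Big).$$
Use martingale orthogonality for the sum, and bound the squared maximum by a sum of squares. This yields
$$\mathbb EY^2\le Ch^2(T+\delta^{-3})\,\mathbb EQ^2\le\frac{C\tau^2}T\,\mathbb EQ^2.\tag{18}$$

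**The gradient drift.** Let $e_t=\hat m_t-\nabla_t$. Summation by parts gives
$$e_t=\sum_ka_{t,k}\zeta_k-\sum_{j<t}\Big(\sum_{k\le j}a_{t,k}\Big)(\nabla_{j+1}-\nabla_j),\qquad\sum_{k\le j}a_{t,k}\le\beta_1^{t-j}.$$
The norms of the second term, summed over $t\le n$, total at most $L_BQ/\delta$. Since $hL_B/\delta\le C\tau^{-2}$,
$$h\sum_{t\le n}\|e_t\|\le C\tau^{-2}Q+Y.\tag{19}$$

**Pathwise descent.** Let $G=CQ$ bound $\|\nabla F\|$ on the ball of radius $Q$ about the origin. For $t\le n$,
$$F(x_{t+1})-F(x_t)-\langle\nabla_t,x_{t+1}-x_t\rangle\le\min\{L_B\ell_t^2/2,\ 2G\ell_t\}\le2L_Bh^2G^2+4Gh\|e_t\|.$$
The last step uses $\ell_t\le h(G+\|e_t\|)$. We take the first entry of the minimum if $\|e_t\|\le G$, and the second otherwise.

Put $\mathcal W_m=h\sum_{t\le m}\langle\nabla_t,P_t\nabla_t\rangle$. Summing and applying (19), we get for all $m\le n$
$$F(x_{m+1})-F^*+\mathcal W_m\le\Delta+C(\tau^{-2}Q^2+QY).\tag{20}$$

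**The exit probability.** Cauchy–Schwarz and $P_t^2\preceq P_t$ give $h\sum_{t\le n}\|P_t\nabla_t\|\le\sqrt{\tau\mathcal W_n}$. With (19) and (20), this implies
$$Q\le1+\sqrt{\tau\Delta}+C\tau^{-1/2}Q+C\sqrt{\tau QY}+C\tau^{-2}Q+Y.$$
Absorbing the terms in $Q$, we obtain the pathwise bound
$$Q\le C(\sqrt\tau+\tau Y).\tag{21}$$

By (18), $\mathbb EQ^2\le C\tau+C\tau^4T^{-1}\mathbb EQ^2$. The left side is finite by Lemma D.1, so
$$\mathbb EQ^2\le C\tau,\qquad\mathbb EY^2\le C\tau^3/T.\tag{22}$$
If $n<T$, then $Q>B\ge\tau^9$, and (21) forces $Y\ge B/(C\tau)$. Markov's inequality gives
$$\mathbb P(n<T)\le\frac{C\tau^5}{TB^2}=C\pi.\tag{23}$$

**Before the exit.** By (20) and (22),
$$\mathbb E\mathcal W_n\le\Delta+C/\tau+C\tau^2/\sqrt T\le2\Delta.$$

We next bound the denominator. If $Y\le1/\tau$, then (20) and (21) give $F(x_t)-F^*\le C$ for $t\le n$. Lemma A.1 with $x=y=x_t$ then gives $\|\nabla_t\|\le C$. If $Y>1/\tau$, then $\|\nabla_t\|\le CQ\le C\tau^{3/2}Y$ for $t\le n$. Consequently,
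$$\mathbb E\max_{t\le n}\|\nabla_t\|^2\le C+C\tau^6/T\le C.$$
By (17), there is $D>0$ with $\mathbb E[\mathbf 1_{k\le n}\|g_k\|^2]\le D^2$ for every $k$. Averaging with the weights $b_{t,k}$ gives $\mathbb E[\mathbf 1_{t\le n}\|\hat v_t\|_1]\le D^2$.

Finally, $\|\nabla_t\|^2\le(1+\|\hat v_t\|_1^{1/2}/\epsilon)\langle\nabla_t,P_t\nabla_t\rangle$. Cauchy–Schwarz over time and samples yields
$$\frac1T\,\mathbb E\sum_{t\le n}\|\nabla_t\|\le\sqrt{\frac{2\Delta(1+D/\epsilon)}\tau}.$$

**After the exit.** Lemma D.1 gives $(\mathbb E\|\nabla_t\|^2)^{1/2}\le Ce^{2L_0\tau}$. By (23) and Cauchy–Schwarz, $\mathbb E[\mathbf 1_{t>n}\|\nabla_t\|]\le Ce^{2L_0\tau}\sqrt\pi$. This proves (5).

If $\beta_2=\beta_1$, Jensen's inequality gives $|\hat m_t|\le\sqrt{\hat v_t}$ in each coordinate. Thus $\|x_t\|\le\gamma T\sqrt d=\epsilon\tau\sqrt d$. Now (17) and (23) give $\mathbb E[\mathbf 1_{t>n}\|\nabla_t\|]\le C(1+\epsilon\tau\sqrt d)\pi$. □

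### D.2 PROOF OF COROLLARY 4.4

*Proof.* Take $\epsilon=D$ and $\beta_2=\beta_1$.

For part 1, choose $\tau=\log T/(2qL_0)$. The first term of (5) equals $\sqrt{8qL_0\Delta/\log T}$. Since $e^{2L_0\tau}=T^{1/q}$, the second term is $CT^{-1/2}$ times a fixed power of $\log T$. This gives the upper bound for large $T$. The lower bound is Theorem 4.2.

For part 2, put $\Lambda=T^{2+4/q}/d\ge1$ and $\tau=\Lambda^{q/108}$, so that $\tau\le T^{1/18}$. If $\tau\ge\tau_0$, the second bound of Theorem 4.3 gives risk at most
$$C\tau^{-1/2}+C\tau^{6+18/q}\Lambda^{-1/2}\le C\Lambda^{-q/216}+C\Lambda^{-1/4}.$$
If $\tau<\tau_0$, then $\Lambda$ is bounded, and (7) follows from part 1 after enlarging $C$. □

## E PROOF OF THEOREM 5.1

*Proof.* The upper bound is Lemma D.1. For the lower bound it suffices to take $d=3$. Index the coordinates modulo $3$, with basis vectors $\mathbf e_i$ and $\mathbf 1=(1,1,1)$. Put
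$$\delta=T^{-1/2},\qquad c_0=C_2/\epsilon,\qquad h=c_0\delta,\qquad n=\lceil\sqrt T\rceil,\qquad M=T^{2/q}.$$
Fix $0<\lambda\le L_0/12$ with $\sqrt{\beta_2}\,e^{\lambda c_0}<1$. The constants $c,C>0$ below may depend on all fixed parameters, but not on $T$.

**A prescribed trajectory.** Phase $j$ consists of the times $jn<t\le(j+1)n$. Feed Adam the gradients
$$g_1=-M\mathbf 1,\qquad g_t=0\quad(2\le t\le n),\qquad g_t=-\lambda r_t\mathbf e_j\quad(t\text{ in phase }j\ge1),$$
where $r_t=\langle\mathbf 1,x_t-x_n\rangle$. Every coordinate of $x_t$ is nondecreasing.

For $t\ge n$, put $z_t=\lambda r_t+3\delta M$. Since $a_{t,1}\le1/t\le\delta$, we have $\|\hat m_t\|_1\le z_t$. Therefore
$$z_{t+1}\le(1+\lambda h)z_t.\tag{24}$$
In particular, every gradient entry has magnitude at most $3Me^{\lambda c_0\sqrt T}$. Also, $z_t$ changes by at most a constant factor over $4n$ steps.

**One coordinate is always unnormalized.** Let $t\ge n$ lie in phase $j$. Coordinate $j+1$ has had zero gradient at the last $n-1$ times. Earlier times have total weight at most $\beta_2^{n-1}$ in $\hat v_t$. By the choice of $\lambda$, for large $T$,
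$$\sqrt{\hat v_t^{(j+1)}}\le3M\beta_2^{(n-1)/2}e^{\lambda c_0\sqrt T}\le\epsilon.$$
Thus $r_{t+1}-r_t\ge\frac h2|\hat m_t^{(j+1)}|$.

We bound this momentum from below, using $a_{t,k}\ge c\delta$ for $t-k\le4n$.

- For $n\le t\le4n$, the first gradient gives $|\hat m_t^{(j+1)}|\ge c\delta M\ge cz_t$. Summing the resulting steps shows $r_{2n}\ge c\delta M$. Hence $r_k\ge cz_k$ for all $k\ge2n$.
- For $t>4n$, coordinate $j+1$ was pushed at all $n$ times $k$ of phase $j-2$. These satisfy $k>2n$ and $t-k<3n$, so $r_k\ge cz_t$. Again $|\hat m_t^{(j+1)}|\ge cn\delta z_t\ge cz_t$.

Together with (24), this proves
$$r_t-r_{t-1}\ge c\delta z_t\qquad(n<t\le T).\tag{25}$$
It follows that $r_T\ge cz_T\ge ce^{c\sqrt T}$.

Moreover, $z_t\ge c(\delta M)^qr_t^{1-q}$ and $\delta^{1+q}M^q\ge T$. So (25) also gives
$$r_t-r_{t-1}\ge cTr_t^{1-q},\qquad r_t^q\ge cT\qquad(n<t\le T).\tag{26}$$

**The objective.** Let $\phi(x)=\langle\mathbf 1,x-x_n\rangle_+$. For $n<t\le T$ in phase $j$, put $\varrho_t=\sqrt T\,r_t^{1-q}$ and $w_t=-r_t(\mathbf 1+\mathbf e_j)$. Define
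$$U=\tfrac12\phi^2+\sum_{t=n+1}^T\varphi_{w_t,x_t,\varrho_t},\qquad F=\lambda U.$$

By (26), for large $T$ the balls of radius $\varrho_t$ about $x_t$ are disjoint, and $\varrho_t/r_t\le C/\sqrt T$. On the $t$-th ball, $\phi=(1+o(1))r_t$ and the bump is $o(r_t^2)$, uniformly in $t$. Hence $U\ge0$.

Both $U$ and $\nabla U$ vanish at $x_1,\dots,x_n$. In particular, $x_1$ is a global minimizer. For $t>n$, (9) gives $\nabla F(x_t)=\lambda(r_t\mathbf 1+w_t)=g_t$.

It remains to check (1). On the $t$-th ball, (9) shows that $\nabla U/r_t$ lies within $\sqrt6/20+o(1)\le1/4$ of $(1-\chi)\mathbf 1-\chi\mathbf e_j$. The squared norm of this vector is
$$2(1-\chi)^2+(1-2\chi)^2\in[1/3,3].$$
On the same ball, $\|\nabla^2U\|\le3+Cr_t^q/\sqrt T$. Off the balls, $U=\phi^2/2$. Lemma A.2 therefore applies with $\psi=\phi/\sqrt3$, $C_0=4$ and $\theta=C/\sqrt T$. Since $12\lambda\le L_0$, the function $F$ satisfies Assumption B for large $T$.

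**The noise.** Let $f(x;\xi)=F(x)+\langle\xi,x\rangle$. Here $\xi$ equals each of $\pm M\mathbf 1$ with probability $\pi_0=\sigma_0^2/(6M^2)$ and is zero otherwise, so its variance is $\sigma_0^2$.

With probability at least $\pi_0(1-2\pi_0T)\ge\pi_0/2$, we have $\xi_1=-M\mathbf 1$ and $\xi_2=\dots=\xi_T=0$. On this event Adam follows the prescribed trajectory. Hence
$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla F(x_t)\|\ge\frac{\pi_0\lambda r_T}{2T}\ge cT^{-1-4/q}e^{c\sqrt T}.$$
Decreasing $c$ proves the lower bound for large $T$. □
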